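\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ood}{\mathrm{ood}}
\newcommand{\Tb}{T_{\mathrm{bandit}}}
\newcommand{\Tf}{T_{\mathrm{full}}}

\title{The Cost of Choosing the Trade-off after Training:\\
Generalized Prediction Sets under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized prediction set has two parameters that belong to its user: a weight $\lambda$ that balances set size against out-of-distribution (OOD) detection, and a tolerance $\gamma$ for the miss rate of each of the $K$ normal classes. Existing bandit methods fix both before collecting data. We ask what it costs to choose them afterwards. Suppose that $r\in\{0,1,2\}$ of the two are deferred and that the target excess loss is $\eps$. For large finite hypothesis classes, we prove that the minimax sample size under bandit feedback exceeds the one under full feedback by the factor $\Theta(\min\{K,\eps^{-r/2}\})$, with no logarithmic gap. Bandit feedback alone costs only a constant factor, and so does deferral alone. Together, when there are many classes, they slow the convergence rate from $T^{-1/2}$ to $T^{-2/5}$ for one deferred parameter and to $T^{-1/3}$ for two. The upper bound is attained by pulling arms according to the Lagrange multipliers of a small menu of predictors. The lower bound holds even for learners that output arbitrary randomized predictors and ask an arbitrary yes/no question about each label.
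\end{abstract}

\section{Introduction}

A diagnostic system is seldom used by one person for one purpose. A triage desk wants a short list of candidate diseases, while a surveillance unit mainly wants an alert when a patient fits none of them. The required recall can also change after the system has been built. If labels come from confirmatory tests that check one disease at a time, it is expensive to repeat the data collection for each new demand. One would like to collect data once and let every user choose an operating point later.

Set-valued classifiers report several plausible labels \citep{vovk,sadinle}, and generalized prediction sets also use the empty set to flag an OOD instance \citep{guan,gps}. \citet{bccp} brought class-specific recall control to the bandit feedback setting, and \citet{banditgps} added OOD detection. The latter method, BanditGPS, has a user-specified weight $\lambda$ and tolerance $\gamma$, and its regret in a surrogate loss is bounded by $\tilde{\mathcal O}(T^{-1/2})$. Both parameters enter the training objective and therefore affect which arms are pulled. The trade-off in that paper is displayed by training with each of five values of $\lambda$. Can one run serve all values of $\lambda$ and $\gamma$ at the same cost?

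Three lines of work bear on this question. (1) Multi-distribution learning minimizes the worst of $K$ risks over $N$ hypotheses with $\tilde{\mathcal O}((\log N+K)/\eps^2)$ adaptively chosen samples \citep{hjz}; see \citet{soma,zhang,peng} for convex and VC classes. These results concern a single objective. (2) Uniform convergence serves all trade-offs at once, but multiplies $\log N$ by $K$ \citep{cortes,sukenik}. \citet{wegel} show that this factor is necessary when the user may weight the $K$ risks arbitrarily, and in particular may select any one of them. Our user has two scalar parameters, and both treat the classes symmetrically, so that lower bound does not apply. (3) In preference-free and reward-free exploration \citep{wu,miryoosefi} and in randomized panprediction \citep{pan}, revealing the objective late preserves the $\eps^{-2}$ dependence. To our knowledge, existing results place the cost of deferring $\lambda$ or $\gamma$ only somewhere between a constant and a factor $K$.

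In this article, we determine that cost (Table~\ref{tb:rates}). Firstly, we give an algorithm, MenuGPS, that serves all settings with exact recall control and pays a factor $\eps^{-1/2}$ for each deferred parameter, up to a total of $K$. Secondly, we prove a matching lower bound. Its main ingredient is a distribution for which the class that limits the optimal predictor changes $\Omega(\min\{K,\eps^{-r/2}\})$ times as the parameters vary. Lastly, we find the full feedback complexity, which shows that the loss arises only when bandit feedback and deferral are combined.

\begin{table}[ht]
\centering
\caption{Minimax number of rounds, up to constants, under the conditions of Corollary~\ref{cor}. Here $T_0=\log N/(\gamma_0p\eps^2)$, where $\gamma_0$ is the smallest tolerance and $p$ bounds the class priors from below.}\label{tb:rates}
\begin{tabular}{lccc}
\toprule
 & $\lambda$ and $\gamma$ fixed & one deferred & both deferred\\
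\midrule
Full feedback & $T_0$ & $T_0$ & $T_0$\\
Bandit feedback & $T_0$ & $\min\{K,\eps^{-1/2}\}\,T_0$ & $\min\{K,\eps^{-1}\}\,T_0$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} states the problem, Section~\ref{sec:method} develops MenuGPS, and Section~\ref{sec:thm} presents the theorems. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss their scope and conclude. All proofs are in Appendix~\ref{sec:app}.

\section{Preliminary}\label{sec:prelim}

\textbf{Generalized Prediction Sets:} Let $(X,Y)$ take values in $\mathcal X\times([K]\cup\{\ood\})$, with $\PP[Y=k]\ge p$ for every $k\in[K]$. A predictor $\phi$ maps an instance to a possibly random subset of $[K]$. Its loss is
\[
L_\lambda(\phi):=\E\,g_\lambda(\phi(X)),\qquad
g_\lambda(S):=\frac{\lambda}{K}|S|+(1-\lambda)\one\{S\ne\emptyset\}.
\]
This is the objective of \citet{banditgps} before the hinge relaxation. It lies in $[0,1]$ and is affine in $\lambda$ with slope in $[-1,0]$. We measure miss rates relative to a base tolerance $\gamma_0\le1/2$:
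\[
\rho_k(\phi):=\PP[k\notin\phi(X)\mid Y=k]/\gamma_0 .
\]
Thus class $k$ has recall at least $1-\gamma$ exactly when $\rho_k(\phi)\le\beta:=\gamma/\gamma_0$.

Let $\cH$ be a class of at most $N$ deterministic predictors that contains the trivial predictor $x\mapsto[K]$. We write $\Delta(\cdot)$ for the distributions on a finite set, regard $\mu\in\Delta(\cH)$ as a randomized predictor, and extend functions to distributions by linearity. The benchmark is
\[
V(\lambda,\gamma):=\min\bigl\{L_\lambda(\mu):\ \mu\in\Delta(\cH),\ \max_k\rho_k(\mu)\le\gamma/\gamma_0\bigr\}.
\]

\textbf{Bandit Feedback:} In each of $T$ rounds, an independent copy of $(X,Y)$ is drawn. The learner sees $X$, pulls an arm in $[K]\cup\{\ood\}$, and is told whether the arm equals $Y$. Under full feedback it sees $Y$. As in BanditGPS, the sets announced during training do not affect the feedback, so we leave them out of the protocol.

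\textbf{Deferred Parameters:} The range $\Lambda$ of $\lambda$ is either a point $\{\lambda_0\}$ or $[0,1]$. The range $\Gamma$ of $\gamma$ is either $\{\gamma_0\}$ or $[\gamma_0,2\gamma_0]$. A parameter is \emph{deferred} if its range is an interval, and $r$ is the number of deferred parameters. After round $T$, the learner returns a family of predictors $\phi_{\lambda,\gamma}$, which need not lie in $\Delta(\cH)$. It \emph{succeeds} if
\begin{equation}\label{eq:goal}
\max_k\rho_k(\phi_{\lambda,\gamma})\le\gamma/\gamma_0
\quad\text{and}\quad
L_\lambda(\phi_{\lambda,\gamma})\le V(\lambda,\gamma)+\eps
\qquad\text{for all }(\lambda,\gamma)\in\Lambda\times\Gamma .
\end{equation}
Let $\Tb$ be the least $T$ such that, for every $\mathcal X$ and $\cH$, some bandit learner succeeds with probability at least $1-\delta$ under every distribution with priors at least $p$. Define $\Tf$ in the same way.

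\section{Methodology}\label{sec:method}

MenuGPS trains $\mathcal O(\eps^{-r/2})$ predictors on one data stream and serves each user with a mixture of them. Throughout, $\eta:=1/\lceil50/\eps\rceil$.

\textbf{Tilted Objectives:} Let $\kappa\in[0,1]$ be a price for the worst miss rate. Let $\cG$ be the grid of pairs $(\lambda,\kappa)$ with both coordinates in $\{0,\eta,2\eta,\dots,1\}$, except that $\lambda=\lambda_0$ when $\lambda$ is fixed. A \emph{tilt} is a function $\psi(\lambda,\kappa)=\psi_1(\lambda)+\psi_2(\kappa)$ with
\[
\psi_1(\lambda)=\begin{cases}0&\lambda\text{ fixed},\\ \frac12(\lambda-u)^2&\lambda\text{ deferred},\end{cases}
\qquad
\psi_2(\kappa)=\begin{cases}\kappa&\gamma\text{ fixed},\\ \frac12(\kappa-v)^2&\gamma\text{ deferred}.\end{cases}
\]
Here $u$ and $v$ range over $\sqrt\eta$-nets of $[0,2]$ and $[-2,0]$ with $\lceil\eta^{-1/2}\rceil$ points each. The set $\Psi$ of tilts has $\mathcal O(\eps^{-r/2})$ elements, and $0\le\psi\le7$ on $[0,1]^2$. Each tilt defines a zero-sum game between $h\in\cH$ and $y=(\lambda,\kappa,k)\in\cG\times[K]$, with nonnegative payoff
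\[
F^\psi(h;y):=L_\lambda(h)+\kappa\rho_k(h)+7-\psi(\lambda,\kappa).
\]
The quadratic terms turn an error $\sqrt\eta$ in $(u,v)$ into an error $\eta$ in the loss. This adapts the construction by which \citet{dudley} and \citet{bronshtein} approximate convex bodies with polytopes.

\textbf{Policy Design:} Each game is solved by two multiplicative-weights players \citep{freund} who sample classes on demand, as in \citet{hjz}. At step $t$ they hold $\mu_t^\psi\in\Delta(\cH)$ and $q_t^\psi\in\Delta(\cG\times[K])$. The weights of $q_t^\psi$ on the classes play the role of Lagrange multipliers. All games share the policy
\begin{equation}\label{eq:policy}
\pi_t(k):=\frac1{2K}+\frac1{2|\Psi|}\sum_{\psi\in\Psi}q_t^\psi(\cG\times\{k\}).
\end{equation}
We draw $k_t\sim\pi_t$ and pull arm $k_t$ in successive rounds until it is correct. The instance $Z_t$ of that round has the law of $X$ given $Y=k_t$. One further round supplies an unlabeled instance $X_t'$. We then form the conditionally unbiased estimates
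\[
\hat L_{t,\lambda}(h):=g_\lambda(h(X_t')),\qquad
\hat\rho_{t,k}(h):=\frac{\one\{k=k_t\}\one\{k\notin h(Z_t)\}}{\gamma_0\,\pi_t(k)},
\]
and obtain $\hat F_t^\psi$ by substituting them into $F^\psi$. By \eqref{eq:policy} and $8\le4/\gamma_0$,
\begin{equation}\label{eq:B}
0\le\hat F_t^\psi(h;q_t^\psi)\le B_1:=\frac{6\min\{|\Psi|,K\}}{\gamma_0},\qquad
0\le\hat F_t^\psi(h;y)\le B_2:=\frac{6K}{\gamma_0}.
\end{equation}

\begin{algorithm}[ht]
\caption{MenuGPS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\ell=\log(6|\Psi||\cG|K/\delta)$, $n=\lceil\eta^{-2}(B_1\log N+B_2\ell)\rceil$, and uniform $\mu_1^\psi,q_1^\psi$ for all $\psi\in\Psi$.
\FOR{$t=1,\dots,n$}
\STATE Draw $k_t\sim\pi_t$ and collect $Z_t$ and $X_t'$.
\STATE For every $\psi$, update
\[
\mu_{t+1}^\psi(h)\propto\mu_t^\psi(h)\,e^{-\eta\hat F_t^\psi(h;q_t^\psi)/B_1},\qquad
q_{t+1}^\psi(y)\propto q_t^\psi(y)\,e^{\eta\hat F_t^\psi(\mu_t^\psi;y)/B_2}.
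\]
\ENDFOR
\STATE For every $\psi$, return $\bar\mu^\psi=\frac1n\sum_t\mu_t^\psi$ and the upper confidence bounds
\[
L_\lambda^+(\psi)=\frac{\frac1n\sum_t\hat L_{t,\lambda}(\mu_t^\psi)+\eta}{1-\eta},\qquad
\rho^+(\psi)=\frac{\max_k\frac1n\sum_t\hat\rho_{t,k}(\mu_t^\psi)+\eta}{1-\eta}.
\]
\end{algorithmic}
\end{algorithm}

\textbf{Serving a User:} Given $(\lambda,\gamma)$, round $\lambda$ to the grid, put $\beta=\gamma/\gamma_0$, and solve the linear program
\begin{equation}\label{eq:lp}
\min_{\nu\in\Delta(\Psi)}\ L_\lambda^+(\nu)+[\rho^+(\nu)-\beta]_+ .
\end{equation}
The predictor $\phi_{\lambda,\gamma}$ outputs $[K]$ with probability $\alpha:=[1-\beta/\rho^+(\nu)]_+$. Otherwise it draws $\psi\sim\nu$ and applies $\bar\mu^\psi$. No further data are needed.

\section{Main Theorems}\label{sec:thm}

Below, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:upper}
For all $\eps,\delta\in(0,1/2]$,
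\[
\Tb\le C\,\frac{\min\{K,\eps^{-r/2}\}\log N+K\log\frac{K}{\eps\delta}}{\gamma_0\,p\,\eps^2},
\qquad
\Tf\le C\,\frac{\log N+\log\frac{K}{\eps\delta}}{\gamma_0\,p\,\eps^2}.
\]
\end{theorem}

The first bound is attained by Algorithm~\ref{alg}. Its case $r=0$ adapts known multi-distribution learning guarantees, and the second bound is of the usual uniform convergence type. The new content lies in the cases $r\ge1$ and in the following converse.

\begin{assumption}\label{assum}
$\gamma_0\le1/20$, $Kp\le1/2$, $K\ge2400$, $N\ge K^2$, $\eps\le800^{-2}$ and $\delta\le1/8$. If $\lambda$ is fixed, then $\lambda_0\le1/2$.
\end{assumption}

\begin{remark}
The condition on $Kp$ leaves room for OOD instances, and the one on $\lambda_0$ keeps OOD detection in the objective. The numerical constants are chosen for ease of verification.
\end{remark}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{assum},
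\[
\Tb\ge c\,\frac{\min\{K,\eps^{-r/2}\}\log N}{\gamma_0\,p\,\eps^2},
\qquad
\Tf\ge c\,\frac{\log N}{\gamma_0\,p\,\eps^2}.
\]
The first bound holds even if the learner knows the priors and the law of $X$, and may ask in each round whether $Y$ belongs to any subset of $[K]\cup\{\ood\}$ that it chooses after seeing $X$.
\end{theorem}

The proof assigns one \emph{hard class} to each point of a grid of settings. The hard classes share a region dominated by OOD instances, and each slightly favors its own unknown half of it. At a given setting, every hard class except the assigned one gains a little recall from points that are accepted for other reasons. The assigned class then decides which half of the region to accept, so the learner must have pulled that arm often.

Since the learner is not confined to $\cH$, these gains must switch on and off in the optimum over \emph{all} predictors. We arrange this by placing instances near the threshold of acceptance and certify it with explicit multipliers. With $M$ grid values per parameter, a switch has total probability at most of order $1/M$ and a relative margin of order $1/M$. It can therefore be worth $\eps$ as long as $M\lesssim\eps^{-1/2}$.

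\begin{corollary}\label{cor}
Under Assumption~\ref{assum}, if $\log N\ge K\log\frac K{\eps\delta}$, then
\[
\Tf=\Theta\Bigl(\frac{\log N}{\gamma_0p\eps^2}\Bigr),\qquad
\frac{\Tb}{\Tf}=\Theta\bigl(\min\{K,\eps^{-r/2}\}\bigr).
\]
\end{corollary}

This follows at once from the two theorems. The condition on $N$ is of the order met by a model with one finely discretized parameter per class. Writing $\bar T=\gamma_0pT/\log N$, the best attainable excess loss in this regime is of order
\[
\min\bigl\{\bar T^{-2/(4+r)},\ (K/\bar T)^{1/2}\bigr\}.
\]
The first term gives the exponents $1/2$, $2/5$ and $1/3$. For $r\ge1$, the parametric rate returns only when $\eps\lesssim K^{-2/r}$. From then on, no policy improves on sampling all classes equally by more than a constant factor.

\section{Discussions}\label{sec:disc}

First, the proof of Theorem~\ref{thm:lower} also works with any coarser grid of the form used there. Suppose that $\gamma$ is fixed and only the $M$ weights $\lambda=i/(2M)$, $i\in[M]$, are wanted, where $M\le c\min\{K,\eps^{-1/2}\}$. Then $\Omega(MT_0)$ rounds are necessary. Under the conditions of Corollary~\ref{cor}, training separately for each weight is thus minimax optimal up to a constant. Sharing data improves the order only for finer grids.

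Second, the behavior differs from that of single-valued classification, where the price of bandit feedback becomes constant as $\eps\to0$ \citep{erez}. With a deferred parameter, the price here grows as $\eps$ decreases, until it reaches $K$.

Lastly, these are worst-case statements. The hard distribution is artificial, and some of its optimal sets contain a constant fraction of the labels. On easier data, a policy that looks at the instance may do much better than \eqref{eq:policy}. MenuGPS enumerates $\cH$, so it establishes the statistical limit and is not an efficient method for neural networks. We also do not claim that Theorem~\ref{thm:upper} is tight when its additive term dominates, or when $\lambda$ is fixed near $1$.

\section{Conclusions}\label{sec:concl}

Under bandit feedback, a learner that knows the user's parameters can concentrate its pulls on the classes that limit performance. Those classes can change as the parameters move. We have shown that the resulting cost is a factor of order $\eps^{-1/2}$ per deferred parameter, capped in total by the number of classes, and that a menu of tilted objectives attains it.

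\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2025)]{pan} S.~Balakrishnan, N.~Haghtalab, D.~Hsu, B.~Lee, and E.~Zhao. Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638, 2025.
\bibitem[Bronshtein and Ivanov(1975)]{bronshtein} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 1975.
\bibitem[Cortes et~al.(2020)]{cortes} C.~Cortes, M.~Mohri, J.~Gonzalvo, and D.~Storcheus. Agnostic learning with multiple objectives. \emph{NeurIPS}, 2020.
\bibitem[Dudley(1974)]{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 1974.
\bibitem[Erez et~al.(2024)]{erez} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran. Fast rates for bandit PAC multiclass classification. \emph{NeurIPS}, 2024.
\bibitem[Freund and Schapire(1999)]{freund} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 1999.
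\bibitem[Guan and Tibshirani(2022)]{guan} L.~Guan and R.~Tibshirani. Prediction and outlier detection in classification problems. \emph{JRSS B}, 2022.
\bibitem[Haghtalab et~al.(2022)]{hjz} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022.
\bibitem[Miryoosefi and Jin(2022)]{miryoosefi} S.~Miryoosefi and C.~Jin. A simple reward-free approach to constrained reinforcement learning. \emph{ICML}, 2022.
\bibitem[Peng(2024)]{peng} B.~Peng. The sample complexity of multi-distribution learning. \emph{COLT}, 2024.
\bibitem[Sadinle et~al.(2019)]{sadinle} M.~Sadinle, J.~Lei, and L.~Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{JASA}, 2019.
\bibitem[Soma et~al.(2022)]{soma} T.~Soma, K.~Gatmiry, S.~Gupta, and S.~Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
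\bibitem[S\'uken\'ik and Lampert(2022)]{sukenik} P.~S\'uken\'ik and C.~H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Wang and Qiao(2023)]{gps} Z.~Wang and X.~Qiao. Set-valued classification with out-of-distribution detection for many classes. \emph{JMLR}, 2023.
\bibitem[Wang and Qiao(2024)]{bccp} Z.~Wang and X.~Qiao. Efficient online set-valued classification with bandit feedback. \emph{ICML}, 2024.
\bibitem[Wang and Qiao(2025)]{banditgps} Z.~Wang and X.~Qiao. Generalized prediction set with bandit feedback. \emph{TMLR}, 2025. arXiv:2611.20387.
\bibitem[Wegel et~al.(2025)]{wegel} T.~Wegel, G.~So, J.~Park, and F.~Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.
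\bibitem[Wu et~al.(2021)]{wu} J.~Wu, V.~Braverman, and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2024)]{zhang} Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proofs for the Upper Bound}

The first lemma collects standard inequalities in the form we need.

\begin{lemma}\label{lem:std}
Let $\eta\in(0,1]$ and $\ell>0$.

(a) Let $W_1,\dots,W_n\in[0,B]$ be adapted, with conditional means $\bar W_t$ given the past. Each of the following holds with probability at least $1-e^{-\ell}$:
\[
\sum_tW_t\le(1+\eta)\sum_t\bar W_t+\frac{B\ell}\eta,\qquad
(1-\eta)\sum_t\bar W_t\le\sum_tW_t+\frac{B\ell}\eta .
\]

(b) Let $f_t:I\to[0,B]$ be arbitrary functions on a finite set, let $\mu_t^\pm\propto\exp(\pm\frac\eta B\sum_{s<t}f_s)$, and let $\mu\in\Delta(I)$. Then
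\[
\sum_tf_t(\mu)\le(1+\eta)\sum_tf_t(\mu_t^+)+\frac{B\log|I|}\eta,\qquad
(1-\eta)\sum_tf_t(\mu_t^-)\le\sum_tf_t(\mu)+\frac{B\log|I|}\eta .
\]
\end{lemma}

\begin{proof}
Rescale to $B=1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, any $W\in[0,1]$ satisfies $\E e^{\pm\eta W}\le\exp((\pm\eta+\eta^2)\E W)$. Hence $\exp(\pm\eta\sum W_t-(\pm\eta+\eta^2)\sum\bar W_t)$ has mean at most $1$, and Markov's inequality gives (a). Applying the same bound under $\mu_t^\pm$ and telescoping gives
\[
\frac1{|I|}\sum_{i\in I}e^{\pm\eta\sum_tf_t(i)}\le\exp\Bigl((\pm\eta+\eta^2)\sum_tf_t(\mu_t^\pm)\Bigr).
\]
Keep one term on the left, take logarithms, and average over $i\sim\mu$ to get (b).
\end{proof}

\begin{lemma}\label{lem:game}
Let $\mathrm{val}(\psi):=\min_{\mu\in\Delta(\cH)}\max_{y\in\cG\times[K]}F^\psi(\mu;y)$. With probability at least $1-\delta/2$, for all $\psi\in\Psi$ and $(\lambda,\kappa)\in\cG$,
\begin{gather}
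L_\lambda(\bar\mu^\psi)\le L_\lambda^+(\psi),\qquad \max_k\rho_k(\bar\mu^\psi)\le\rho^+(\psi),\label{eq:cert}\\
L_\lambda^+(\psi)+\kappa\rho^+(\psi)+7-\psi(\lambda,\kappa)\le\mathrm{val}(\psi)+40\eta.\label{eq:near}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\psi$ and drop it from the notation. Let $\mu^\circ$ attain $\mathrm{val}$. The trivial predictor shows that $\mathrm{val}\le8$. Apply the first inequality of Lemma~\ref{lem:std}(a) to $\hat F_t(\mu^\circ;q_t)$. Apply the second to $\hat L_{t,\lambda}(\mu_t)$ for each grid value of $\lambda$ and to $\hat\rho_{t,k}(\mu_t)$ for each $k$. Over all tilts these are at most $3|\Psi||\cG|K$ events, so they all hold with probability at least $1-\delta/2$. By \eqref{eq:B} and the choice of $n$, every additive term from Lemma~\ref{lem:std} is at most $\eta n$. This gives \eqref{eq:cert}.

Put $R:=\frac1n\sum_t\hat F_t(\mu_t;q_t)$. Lemma~\ref{lem:std}(b), applied to the two players, yields
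\[
(1-\eta)R\le\frac1n\sum_t\hat F_t(\mu^\circ;q_t)+\eta\le(1+\eta)\mathrm{val}+2\eta,
\qquad
\max_y\frac1n\sum_t\hat F_t(\mu_t;y)\le(1+\eta)R+\eta .
\]
By the definitions of $L^+$ and $\rho^+$, the left side of \eqref{eq:near} is at most
\[
\frac{\max_y\frac1n\sum_t\hat F_t(\mu_t;y)+2\eta}{1-\eta}
\le\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2(\mathrm{val}+5\eta)
\le(1+4.1\eta)(\mathrm{val}+5\eta)\le\mathrm{val}+40\eta,
\]
where we used $\eta\le1/100$.
\end{proof}

\begin{lemma}\label{lem:tilt}
For every $(\lambda^*,\kappa^*)\in\cG$, $s\in[-1,0]$ and $\beta\in\Gamma/\gamma_0$, there is $\psi\in\Psi$ such that
\[
s\lambda+\beta\kappa-\psi(\lambda,\kappa)\le s\lambda^*+\beta\kappa^*-\psi(\lambda^*,\kappa^*)+\eta
\qquad\text{for all }(\lambda,\kappa)\in\cG .
\]
\end{lemma}

\begin{proof}
The two coordinates separate. If $\lambda$ is fixed, its terms are constant. If $\gamma$ is fixed, then $\beta\kappa-\psi_2(\kappa)=0$. For deferred $\lambda$, the maximum of $s\lambda-\frac12(\lambda-u)^2$ over $\mathbb R$ exceeds its value at $\lambda^*$ by $\frac12(\lambda^*-s-u)^2$. Since $\lambda^*-s\in[0,2]$, some $u$ in the net makes this at most $\eta/2$. For deferred $\gamma$, argue in the same way with $\kappa^*-\beta\in[-2,0]$.
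\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:game}. Fix a grid value $\lambda^*$ and $\gamma\in\Gamma$, and let $\mu^*$ attain $V:=V(\lambda^*,\gamma)$. Then $\rho_k(\mu^*)\le\beta$ for all $k$, and $L_\lambda(\mu^*)=V+s(\lambda-\lambda^*)$ for some $s\in[-1,0]$. For a grid value $\kappa^*$, take the tilt from Lemma~\ref{lem:tilt}. Playing $\mu^*$ in its game shows that
\[
\mathrm{val}(\psi)\le V+\beta\kappa^*+7-\psi(\lambda^*,\kappa^*)+\eta .
\]
With \eqref{eq:near}, this gives $L_{\lambda^*}^+(\psi)+\kappa^*\rho^+(\psi)\le V+\beta\kappa^*+41\eta$. Round any $\kappa\in[0,1]$ up to the grid and use $\rho^+\ge0$ and $\beta\le2$. It follows that
\[
\max_{\kappa\in[0,1]}\ \min_{\nu\in\Delta(\Psi)}\bigl\{L_{\lambda^*}^+(\nu)+\kappa(\rho^+(\nu)-\beta)\bigr\}\le V+43\eta .
\]
By the minimax theorem, the left side is the value of \eqref{eq:lp}. By \eqref{eq:cert}, the served predictor has $\rho_k\le(1-\alpha)\rho^+(\nu)\le\beta$ for every $k$. Since $\beta\ge1$, we have $\alpha\le[\rho^+(\nu)-\beta]_+$, so its loss is at most $L^+_{\lambda^*}(\nu)+\alpha\le V+43\eta$. Both $L_\lambda$ and $V$ are $1$-Lipschitz in $\lambda$, so rounding $\lambda$ adds at most $2\eta$. As $45\eta\le\eps$, \eqref{eq:goal} holds.

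Each pull is correct with conditional probability at least $p$. By the Chernoff bound, $\lceil2n/p\rceil$ pulls complete all $n$ steps except with probability $e^{-n/4}\le\delta/2$. A budget of $n+\lceil2n/p\rceil$ rounds therefore suffices. Since $|\Psi|=\mathcal O(\eps^{-r/2})$ and $\ell=\mathcal O(\log\frac K{\eps\delta})$, this is the stated bound on $\Tb$.

Under full feedback, take $X_1',\dots,X_n'$ from the first $n$ rounds, and let $Z_{t,k}$ be the $t$-th later instance of class $k$. Use $\hat\rho_{t,k}(h):=\one\{k\notin h(Z_{t,k})\}/\gamma_0$. The whole argument then applies with $B_1=B_2=6/\gamma_0$. The next $\lceil2n/p\rceil$ rounds contain $n$ instances of every class except with probability $Ke^{-n/4}\le\delta/2$. This gives the bound on $\Tf$.
\end{proof}

\subsection{Construction for the Lower Bound}

\textbf{Parameters:} Put $M=1$ if $r=0$, and otherwise
\[
M:=\bigl\lfloor\min\{(K/2400)^{1/r},\ 1/(800\sqrt\eps)\}\bigr\rfloor\ge1 .
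\]
Let $M_1=M$ if $\lambda$ is deferred and $M_1=1$ if not, and define $M_2$ likewise for $\gamma$. Set
\[
J:=M_1M_2=M^r,\quad \theta:=20000\,\eps,\quad a:=16M\theta,\quad
d:=\lfloor\tfrac12\log_2N\rfloor,\quad \chi:=400\gamma_0p .
\]
Assumption~\ref{assum} gives $J\ge c\min\{K,\eps^{-r/2}\}$ and
\begin{equation}\label{eq:par}
M\le J\le\frac K{2400},\qquad a\le\frac1{2M},\qquad \theta\le\frac1{32},\qquad \chi\le\frac{10}K .
\end{equation}
The construction uses only \eqref{eq:par}, so it remains valid for smaller $M$. A \emph{setting} is a pair $(i,l)\in[M_1]\times[M_2]$. It stands for the weight $\lambda_i=i/(2M)$, or $\lambda_1=\lambda_0$ if $\lambda$ is fixed, and the tolerance $\gamma_0\beta_l$ with $\beta_l=1+(l-1)/M$. Every setting lies in $\Lambda\times\Gamma$ and has $\lambda_i\le1/2$.

\textbf{Classes:} All priors equal $p$. There are $J$ \emph{hard} classes indexed by the settings, $2M_1+2M_2$ \emph{relay} classes, and three further classes $c_-,c_+,c_0$. The remaining classes form the \emph{bulk} $A$, with $|A|\ge K-8J\ge0.99K$. The unknown parameter is a sign array $\xi=(\xi_{k,z})$, where $k$ is a hard class and $z\in[d]$.

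\textbf{Instances:} We describe a point $x$ by its \emph{weight} $Q(x):=400\,\PP[X=x]$ and its class \emph{masses} $m_k(x):=\PP[X=x\mid Y=k]/\gamma_0$. Masses that are not listed are zero. The probability at $x$ that is not used by normal classes belongs to the OOD class.

\begin{enumerate}
\item The \emph{hard region} consists of the points $(z,\sigma)\in[d]\times\{\pm1\}$. Each has weight $1/(2d)$ and mass $(1+\theta\sigma\xi_{k,z})/(2d)$ for every hard class $k$.

\item There are $2M_1+2M_2$ \emph{gates}, listed below for $i\in[M_1]$ and $l\in[M_2]$. Each gate has its own relay class. It carries mass $a$ of that relay and mass $a$ of each of its \emph{owners}.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cclc}
\toprule
Gate & Owners & Total weight & Open at $(i^*,l^*)$ when\\
\midrule
$G_i^1$ & $A$ & $16a\,\frac{1-\tau/2}{1-\tau+\tau/K}$, \ $\tau=\lambda_i-\frac1{8M}$ & $i\le i^*$\\
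$G_i^2$ & $A$ & $16a\,\frac{1-\tau/2}{1-\tau+\tau|A|/K}$, \ $\tau=\lambda_i+\frac1{8M}$ & $i\ge i^*$\\
$G_l^3$ & $c_-$ & $a\bigl(1+\frac{l-1/2}M\bigr)$ & $l\le l^*$\\
$G_l^4$ & $c_+$ & $a\bigl(2-\frac{l-1/2}M\bigr)$ & $l\ge l^*$\\
\bottomrule
\end{tabular}
\end{center}
The gate $G_i^1$ consists of $|A|$ points of equal weight, each with mass $a$ of a different bulk class and mass $a/|A|$ of the relay. Every other gate is a single point. A gate that is not open is \emph{closed}. The hard class $(i,l)$ is \emph{attached} to $G_i^1,G_i^2,G_l^3,G_l^4$.

\item Each gate has a \emph{bypass} point of weight $4\theta$. It carries mass $a$ of the gate's relay and mass $\theta$ of each hard class attached to the gate.

\item The \emph{dial} points $D_1,\dots,D_{M_2-1}$ have weight $24/M$ each. Each carries mass $1/M+a$ of $c_-$, mass $1/M-a$ of $c_+$, and mass $1/M$ of every other class.

\item The \emph{sink} is one point. Its masses are $(1-7\theta)/2$ for hard classes, $1-a$ for relays, $1-(M_1-1)a$ for bulk classes, $1-(M_2-1)a$ for $c_-$, and $1$ for $c_+$ and $c_0$. Its weight is chosen so that all weights sum to $400$.

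\item Each class $k$ has a private \emph{home} point, whose mass $m_k$ brings the total mass of the class to $1/\gamma_0$. Its weight is $\chi m_k$.
\end{enumerate}

When a gate closes, its relay must be covered at the bypass, and this gives the attached hard classes extra recall. At each setting, exactly one hard class has all four of its gates open.

\begin{lemma}\label{lem:valid}
For every $\xi$, this defines a distribution, and the law of $X$ does not depend on $\xi$.
\end{lemma}

\begin{proof}
All listed masses are nonnegative by \eqref{eq:par}. Outside its home, each class has a total mass that does not depend on $\xi$ and is at most $3<1/\gamma_0$. Since $\tau\in[-1/8,5/8]$, gates of types 1 and 2 have weight in $[11a,32a]$. Those of types 3 and 4 have weight in $[a,2a]$. Items 1--4 thus have total weight at most $1+34+1+24=60$. The homes have total weight at most $400Kp\le200$, so the sink has weight at least $140$.

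It remains to check that the OOD probability is nonnegative, that is, $\chi\sum_km_k(x)\le Q(x)$. The left side is at most $Q(x)/200$ in the hard region. It is at most $10a$ on a gate of type 1 or 2, spread evenly over its points, and $20a/K$ on the other gates. It is at most $170J\theta/K$ at a bypass, $10/M$ at a dial point, and $10$ at the sink. Each bound is below the corresponding weight, and equality holds at the homes.
\end{proof}

\textbf{Hypothesis Class:} Let $S_x$ be the set of classes with positive mass at $x$, which does not depend on $\xi$. To \emph{accept} $x$ is to output $S_x$, and to \emph{reject} it is to output $\emptyset$. For a setting $j=(i^*,l^*)$ and $\zeta\in\{\pm1\}^d$, the predictor $h_{j,\zeta}$ accepts the points $(z,\zeta_z)$, the open gates, the bypasses of the closed gates, the dial points $D_l$ with $l\ge l^*$, and all homes. It rejects everything else. Let $\cH$ consist of these predictors and the trivial one. Then $|\cH|\le J2^d+1\le K\sqrt N\le N$.

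\subsection{Proofs for the Lower Bound}

In the next two lemmas, fix $\xi$ and a setting $j=(i^*,l^*)$. Write $\lambda=\lambda_{i^*}$, $\beta=\beta_{l^*}$ and $h=h_{j,\xi_j}$, where $\xi_j=(\xi_{j,z})_{z\in[d]}$.

\begin{lemma}\label{lem:feas}
For hard classes $k\ne j$, we have $\beta-2\theta\le\rho_k(h)\le\beta$. For all other classes, $\rho_k(h)=\beta$.
\end{lemma}

\begin{proof}
The value $\rho_k(h)$ is the mass of class $k$ on rejected points. The $l^*-1$ rejected dial points contribute $\beta-1$, with an additional $(l^*-1)a$ for $c_-$ and $-(l^*-1)a$ for $c_+$. The closed gates contribute $(M_1-1)a$ for a bulk class, $(M_2-l^*)a$ for $c_-$, and $(l^*-1)a$ for $c_+$. A relay loses $a$, either at its gate or at its bypass. Adding the sink gives $\beta$ for every class that is not hard.

For a hard class $k=(i,l)$, the number of closed gates attached to it is $n_k=\one\{i\ne i^*\}+\one\{l\ne l^*\}$. With $b_k:=\langle\xi_j,\xi_k\rangle/d\in[-1,1]$,
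\[
\rho_k(h)=(\beta-1)+\frac{1-7\theta}2+\frac{1-\theta b_k}2+(4-n_k)\theta
=\beta+\theta\Bigl(\frac{1-b_k}2-n_k\Bigr).
\]
If $k=j$, then $b_k=1$ and $n_k=0$. Otherwise $n_k\in\{1,2\}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\phi$ be any randomized predictor with $\max_k\rho_k(\phi)\le\beta$ and $L_\lambda(\phi)\le L_\lambda(h)+\eps$. For each $z\in[d]$, let $\hat\xi_{j,z}$ be a sign $\sigma$ that maximizes $\PP[\phi(z,\sigma)\ne\emptyset]$. Then $\hat\xi_{j,z}\ne\xi_{j,z}$ for fewer than $d/8$ indices $z$.
\end{lemma}

\begin{proof}
\emph{Step 1: multipliers.} Put $\omega:=12/K$, so that $J\omega\le1/200$, and $f:=1-\lambda+\lambda/K\in[1/2,1]$. Define
\begin{align*}
w_k&=\omega\quad(k\ne j\text{ hard}), & w_j&=1-\lambda+\lambda J/K-(J-1)\omega,\\
w_k&=\theta/a\quad(\text{relay of an open gate}), & w_k&=4\theta/a\quad(\text{relay of a closed gate}),\\
w_{c_-}&=f\,(1+l^*/M), & w_{c_+}&=f\,(2-(l^*-1)/M),\\
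w_k&=16(1-\lambda/2)/|A|\quad(k\in A).
\end{align*}
Finally, choose $w_{c_0}$ so that
\begin{equation}\label{eq:dial}
\sum_{k\in[K]}w_k+Ma\,(w_{c_-}-w_{c_+})=24 .
\end{equation}
The bulk, hard and relay multipliers sum to at most $16$, $1$ and $1$, respectively, and $w_{c_\pm}\in[1/2,2]$. The last term on the left of \eqref{eq:dial} has absolute value at most $1$. Hence $w_{c_0}\ge1$ and $\sum_kw_k\le25$. By \eqref{eq:par}, every multiplier is at least $\omega$.

Call $w_km_k(x)$ the \emph{benefit} of label $k$ at $x$, and define the \emph{surplus}
\[
U_x(S):=\sum_{k\in S}w_km_k(x)-Q(x)g_\lambda(S).
\]
For every predictor $\phi'$,
\begin{equation}\label{eq:lagr}
400L_\lambda(\phi')+\sum_kw_k\rho_k(\phi')=\frac1{\gamma_0}\sum_kw_k-\sum_x\E\,U_x(\phi'(x)).
\end{equation}

\emph{Step 2: $h(x)$ maximizes $U_x$ at every point.} We have $U_x(\emptyset)=0$, and for $S\neq\emptyset$,
\begin{equation}\label{eq:surplus}
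U_x(S)=\sum_{k\in S}\Bigl(w_km_k(x)-\frac{\lambda Q(x)}K\Bigr)-(1-\lambda)Q(x).
\end{equation}
Call $x$ \emph{regular} if each label in $S_x$ has benefit at least $Q(x)/(2K)$. Since $\lambda\le1/2$, the set $S_x$ is then optimal among nonempty sets.

\emph{Homes and sink.} At a home, the benefit is at least $\omega m_k\ge Q$, so accepting is optimal. At the sink, any nonempty set has surplus at most $25-140/2<0$.

\emph{Dial points.} Here $Q/(2K)=\omega/M$. The benefit of $c_+$ is at least $1/(4M)$, and every other benefit is at least $\omega/M$, so the point is regular. By \eqref{eq:dial}, $U_x(S_x)=0$. Accepting and rejecting are both optimal.

\emph{Bypasses.} If the gate is open, the total benefit is at most $\theta+\theta=Q/2$, so rejecting is optimal. If it is closed, the relay alone has benefit $4\theta=Q$, and each attached hard class has benefit at least $\omega\theta\ge Q/(2K)$. The point is then regular and accepting is optimal.

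\emph{Gates.} The points of $G_i^1$ have the same surplus function up to relabeling. We may therefore treat that gate as one point with the total weight, relay mass $a$, and a single owner of benefit $16a(1-\lambda/2)$. For any gate, let $\Sigma$ be the surplus of the set of its owners. For types 1 and 2, put $e=1-1/K$ and $e=1-|A|/K$, respectively. Then
\[
\Sigma=16a\Bigl(1-\frac\lambda2\Bigr)-16a\,\frac{1-\tau/2}{1-e\tau}\,(1-e\lambda)
=\frac{16a\,(\tau-\lambda)(1/2-e)}{1-e\tau},
\]
where $|\tau-\lambda|\ge1/(8M)$, $|1/2-e|\ge0.49$ and $0<1-e\tau\le9/8$. For types 3 and 4, $\Sigma$ equals $af(l^*-l+1/2)/M$ and $af(l-l^*+1/2)/M$, respectively. In all four cases, $\Sigma>0$ exactly when the gate is open, and
\[
|\Sigma|\ge a/(4M)=4\theta .
\]
At an open gate, the owners have equal benefits that sum to more than $Q/2$. The relay has benefit $\theta\ge256M\theta/K=16a/K\ge Q/(2K)$. So the point is regular and $U_x(S_x)\ge\Sigma>0$.

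At a closed gate, \eqref{eq:surplus} bounds the surplus of a nonempty set by the relay's benefit $4\theta$ plus an affine function of the number of owners in the set. With no owners, that function equals $-(1-\lambda)Q\le-a/2\le-4\theta$. With all owners, it equals $\Sigma\le-4\theta$. So rejecting is optimal.

\emph{Hard region.} These points are regular because $\omega(1-\theta)\ge1/(2K)$. The hard multipliers sum to $g_\lambda(S_x)$, so at $x=(z,\sigma)$,
\[
U_x(S_x)=\frac{\theta\sigma}{2d}\sum_{k\text{ hard}}w_k\xi_{k,z}.
\]
Since $w_j-(J-1)\omega\ge1/2-2J\omega\ge0.49$, this surplus has the sign of $\sigma\xi_{j,z}$ and absolute value at least $0.49\theta/(2d)$. So $h(x)$ is optimal. Moreover, an empty set at $(z,\xi_{j,z})$ or a nonempty set at $(z,-\xi_{j,z})$ loses at least $0.49\theta/(2d)$.

\emph{Step 3: decoding.} If $\hat\xi_{j,z}\ne\xi_{j,z}$, then
\[
\PP[\phi(z,\xi_{j,z})=\emptyset]+\PP[\phi(z,-\xi_{j,z})\ne\emptyset]\ge1 .
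\]
Let $\varrho$ be the fraction of such indices. By \eqref{eq:lagr}, Step 2 and Lemma~\ref{lem:feas},
\begin{align*}
0.02\,\theta=400\eps&\ge400\bigl(L_\lambda(\phi)-L_\lambda(h)\bigr)\\
&=\sum_x\bigl(U_x(h(x))-\E\,U_x(\phi(x))\bigr)+\sum_kw_k\bigl(\rho_k(h)-\rho_k(\phi)\bigr)\\
&\ge0.245\,\theta\varrho-2\theta J\omega\ \ge\ 0.245\,\theta\varrho-0.01\,\theta .
\end{align*}
Hence $\varrho\le0.03/0.245<1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method \citep[Chapter~2]{tsybakov}. Draw $\xi$ uniformly, and suppose that a learner succeeds with probability at least $7/8$ for every $\xi$. By Lemma~\ref{lem:feas}, $h_{j,\xi_j}$ is feasible at setting $j$, so its loss is at least the benchmark. On success, Lemma~\ref{lem:dual} therefore applies to the learner's predictor at every setting. Breaking ties toward $+1$, we obtain an estimate $\hat\xi$ of all $Jd$ signs whose expected fraction of errors is less than $1/8+1/8=1/4$.

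Let $\PP_\xi$ be the law of the transcript, including the learner's randomness, and let $\xi^{k,z}$ be $\xi$ with one sign flipped. The flip changes only the law of $Y$ at the points $(z,\pm1)$. There, a hard class $k$ has conditional probability $\chi(1+\theta\sigma\xi_{k,z})$, and the OOD class has conditional probability at least $199/200$.

Consider a round with $X=(z,\sigma)$, in which the learner asks whether $Y\in S$. Passing to the complement if needed, assume $\ood\notin S$, and let $b$ be the number of hard classes in $S$. Flipping $\xi_{k,z}$ has no effect unless $k\in S$. In that case, the two probabilities of a positive answer differ by $2\chi\theta$ and lie in $[b\chi(1-\theta),1/200]$. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives at most
\[
\frac{4\chi^2\theta^2}{b\chi(1-\theta)(199/200)}\le\frac{5\chi\theta^2}b .
\]
The sum over all flips is thus at most $5\chi\theta^2$ in such a round. The hard region has probability $1/400$, so the chain rule gives
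\begin{equation}\label{eq:kl}
\sum_{k,z}\mathrm{KL}(\PP_\xi\,\|\,\PP_{\xi^{k,z}})\le\frac{5T\chi\theta^2}{400}=5T\gamma_0p\,\theta^2 .
\end{equation}
Pair each $\xi$ with $\xi^{k,z}$ and apply the inequalities of Pinsker and Jensen. The expected fraction of errors of any estimator is at least
\[
\frac12\Bigl(1-\frac1{Jd}\sum_{k,z}\E_\xi\,\mathrm{TV}(\PP_\xi,\PP_{\xi^{k,z}})\Bigr)
\ge\frac12\Bigl(1-\sqrt{\frac{5T\gamma_0p\,\theta^2}{2Jd}}\Bigr).
\]
This is at least $1/4$ when $T\le Jd/(10\gamma_0p\theta^2)$. Therefore
\[
\Tb>\frac{Jd}{10\gamma_0p\,\theta^2}\ge c\,\frac{\min\{K,\eps^{-r/2}\}\log N}{\gamma_0\,p\,\eps^2}.
\]

For full feedback it suffices to treat $r=0$, since enlarging $\Lambda$ or $\Gamma$ cannot make the problem easier. Then $J=1$. A flip moves probability $2\chi\theta$ between the hard class and the OOD class, so the chi-squared divergence between the two laws of $Y$ is at most
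\[
\frac{4\chi^2\theta^2}{\chi(1-\theta)}+\frac{4\chi^2\theta^2}{199/200}\le5\chi\theta^2 .
\]
Hence \eqref{eq:kl} still holds, and $\Tf>d/(10\gamma_0p\,\theta^2)\ge c\log N/(\gamma_0p\,\eps^2)$.
\end{proof}

\end{document}
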